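# Exact rate and region of convergence of inverse reinforcement learning by expert imitation for the stochastic linear-quadratic optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the convergence of the inverse reinforcement learning (IRL) algorithm of Sun and Jia for linear systems with state- and control-dependent noise. Their main theorem asserts convergence from every positive definite initial weight lying below an equivalent weight, that is, a weight that reproduces the expert's gain. Assuming that the equivalent weights form a nonempty bounded set, we first give a necessary and sufficient condition for convergence and show that every nonconstant convergent run has error of exact order $1/i$. Under the same assumption, we characterize the systems for which the asserted theorem is true, and prove that it is false for almost every closed-loop system with at least two states. Moreover, for irreducible noise and almost every input matrix, almost every initial weight leads to divergence once the expert's mean-square stability margin is small. For two states and one input, we find the region of convergence explicitly. Finally, a modified update, which may also increase the control weight, is shown to converge linearly from all positive definite initial weights, without the boundedness assumption.

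## 1. Introduction

Reinforcement learning (RL) and adaptive dynamic programming solve optimal control problems from trajectory data. For the continuous-time linear-quadratic (LQ) problem, Jiang and Jiang [1] implemented policy iteration with unknown dynamics. Li et al. [2] treated stochastic systems with multiplicative noise under partial model information. These methods take the cost function as given. Inverse optimal control [3] and inverse reinforcement learning (IRL) [4] instead seek a cost for which an observed policy is optimal.

Xue et al. [5] developed an iterative IRL method for deterministic tracking control. Sun and Jia [6] carried this scheme over to Itô systems. Their Theorem 3.2 states that the iteration converges whenever $0<Q^0\le\hat Q$ for some weight $\hat Q$ that reproduces the expert's gain. It gives no rate. Du et al. [7] used the same weight update for systems with Poisson jumps. Cao et al. [8] used it for mean-field social optimization, with the same order condition on $Q^0$. In another direction, Günther et al. [9] described the equivalent weights of stochastic LQ games through the kernel of a linear map, and convex optimization approaches appear in [10, 11]. To our knowledge, none of these works determines the rate or the region of convergence of the iteration.

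In this article, we show that the order condition is insufficient and give sharp statements in its place. The first four results assume that the equivalent weights form a nonempty bounded set. Boundedness holds, for instance, for controllable systems with sufficiently small control-dependent noise.

1. The iteration converges if and only if a computable scalar sequence stays nonnegative. A nonconstant convergent run has error of exact order $1/i$. In a divergent run, the weights grow at least geometrically (Theorem 3.5).
2. The assertion of [6, Theorem 3.2] holds for a system if and only if a complementarity condition holds (Theorem 3.6). This condition fails for almost every closed-loop system with $n\ge2$ states and any number of inputs (Theorem 3.7).
3. For irreducible noise and almost every input matrix, the region of convergence has measure zero when $n\ge 2$ and the mean-square stability margin is small (Theorem 3.9 and Corollary 3.10).
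4. For two states and one input, the roots of one cubic determine both the region of convergence and the leading error term (Theorem 3.11).
5. A different monotone update, which may also increase the control weight, converges linearly from all positive definite initial weights (Theorem 3.12).

Several of our tools have classical origins. Convergence at rate $1/i$ along distinguished directions is familiar for maps tangent to the identity [12]. Our complementarity condition resembles cross-positivity [13]. The measure estimate uses a density in the manner of Rantzer [14], and the modified update applies alternating projections [15].

Section 2 formulates the problem. Section 3 analyzes the model-based algorithm and its modification. Section 4 transfers the results to the model-free setting, and Section 5 works out an example.

Notations: $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the symmetric, positive semidefinite and positive definite $n\times n$ matrices. We write $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, and $\|\cdot\|$ is the associated norm or the induced operator norm. The adjoint of a linear map $\mathcal A$ is $\mathcal A^*$. The positive part of a symmetric matrix $M$ is $[M]_+$. The relation $a_i\asymp b_i$ means that $a_i/b_i$ lies between two positive constants.

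## 2. Problem formulation and preliminaries

### 2.1. The expert's optimal control

The expert and the learner both follow

$$dX(s)=[AX(s)+Bu(s)]\,ds+[CX(s)+Du(s)]\,dW(s),\tag{1}$$

where $X\in\mathbb R^n$, $u\in\mathbb R^m$, and $W$ is a scalar Brownian motion. Weights $Q>0$ and $R>0$ define the cost $\mathbb E\int_0^\infty(X^\top QX+u^\top Ru)\,ds$. A gain $K$ is a *stabilizer* if $u=KX$ gives $\mathbb E\|X(s)\|^2\to0$ from every initial state.

**Assumption 2.1.** System (1) has a stabilizer.

Define the Lyapunov operator

$$\mathcal L_K(P)=P(A+BK)+(A+BK)^\top P+(C+DK)^\top P(C+DK).$$

For $P\ge0$, set

$$S_P=R+D^\top PD,\qquad K_P=-S_P^{-1}(B^\top P+D^\top PC),$$

$$\operatorname{Ric}(P)=PA+A^\top P+C^\top PC-K_P^\top S_PK_P.$$

Completing the square gives, for every $K$,

$$\mathcal L_K(P)+K^\top RK=\operatorname{Ric}(P)+(K-K_P)^\top S_P(K-K_P).\tag{2}$$

**Lemma 2.1** ([16, 17]).

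(a) A gain $K$ is a stabilizer if and only if $\mathcal L_K(P)<0$ for some $P>0$. In that case $\mathcal L_K$ is invertible on $\mathbb S^n$, and $-\mathcal L_K^{-1}$ maps each of $\mathbb S^n_+$ and $\mathbb S^n_{++}$ into itself.

(b) Under Assumption 2.1, for $Q,R>0$ the stochastic algebraic Riccati equation (SARE) $\operatorname{Ric}(P)+Q=0$ has exactly one solution $P>0$. The gain $K_P$ is the optimal gain and is a stabilizer.

The expert uses the optimal gain $K_T$ for unknown weights $Q_T,R_T>0$. We write $A_T=A+BK_T$ and $C_T=C+DK_T$.

### 2.2. The learner's IRL problem

As in [6], we assume that the learner has recovered $K_T$ exactly from the expert's data.

**Definition 2.2.** A pair $Q,R>0$ is an *equivalent pair* if its optimal gain is $K_T$. For a fixed $R$, the matrix $Q$ is then an *equivalent weight*. The set of equivalent weights is denoted by $\mathcal E$.

Until Section 3.4, the matrix $R>0$ is fixed. The first assumption below is also made in [6, Theorem 3.2].

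**Assumption 2.2.** There is an equivalent weight $\hat Q$.

**Assumption 2.3.** The set $\mathcal E$ is bounded.

Our analysis uses the linear maps

$$\mathcal T=-\mathcal L_{K_T}^{-1},\qquad \mathcal A(E)=B^\top\mathcal T(E)+D^\top\mathcal T(E)C_T\quad(E\in\mathbb S^n).\tag{3}$$

They depend only on the *closed-loop data* $(A_T,B,C_T,D)$. Let $\mathcal R\subset\mathbb R^{m\times n}$ be the range of $\mathcal A$, and let $r=\dim\mathcal R$.

## 3. Model-based IRL for the stochastic LQ problem

### 3.1. The IRL iteration

We study the following algorithm of [6], run without a stopping test. Assumptions 2.1 and 2.2 are in force in this subsection.

**Algorithm 1** (Sun and Jia). Choose $Q^0>0$. For $i=0,1,\dots$:

1. (Policy correction) Solve $\mathcal L_{K_T}(P^i)=-Q^i-K_T^\top RK_T$.
2. (Policy update) Set $K^{i+1}=K_{P^i}$.
3. (Weight construction) Set $Q^{i+1}=-\operatorname{Ric}(P^i)$.

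The *region of convergence* $\mathcal B$ is the set of $Q^0>0$ for which $K^i\to K_T$.

For $Q\ge0$, put $P(Q)=\mathcal T(Q+K_T^\top RK_T)$, $S(Q)=S_{P(Q)}$ and $F(Q)=-\operatorname{Ric}(P(Q))$. Thus $Q^{i+1}=F(Q^i)$. Define the residual

$$\Gamma(Q)=S(Q)\big(K_{P(Q)}-K_T\big)=-\mathcal A(Q+K_T^\top RK_T)-RK_T.\tag{4}$$

The last expression extends $\Gamma$ to an affine map on $\mathbb S^n$. We abbreviate $\Gamma_i=\Gamma(Q^i)$ and $S_i=S(Q^i)$.

Part (a) of the next lemma is known [6–9]. Part (b) says that a step of the algorithm can be undone by solving a forward LQ problem.

**Lemma 3.1 (Stability and invertibility).**

(a) For $Q>0$,
$$F(Q)=Q+\Gamma(Q)^\top S(Q)^{-1}\Gamma(Q),\qquad\Gamma(Q)=\mathcal A(\hat Q-Q).\tag{5}$$
The gain $K_{P(Q)}$ is a stabilizer, and $Q\in\mathcal E$ if and only if $\Gamma(Q)=0$.

(b) There is a real-analytic map $\Psi:\mathbb S^n_{++}\to\mathbb S^n$ with $\Psi(F(Q))=Q$ for all $Q>0$. Hence $F$ is a diffeomorphism of $\mathbb S^n_{++}$ onto an open subset of $\mathbb S^n_{++}$.

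*Proof.* (a) The first identity is (2) with $K=K_T$. So $F(Q)>0$, and $P(Q)>0$ solves the SARE for the weight $F(Q)$. By Lemma 2.1, $K_{P(Q)}$ is a stabilizer and is optimal for $F(Q)$.

If $\Gamma(Q)=0$, then $F(Q)=Q$ and this gain is $K_T$. Conversely, if $Q\in\mathcal E$, then (2) shows that its SARE solution is $P(Q)$, so $\Gamma(Q)=0$. In particular $\Gamma(\hat Q)=0$, which gives the second identity.

(b) Let $\Pi(Q)>0$ solve the SARE for $Q>0$. By (2), the derivative of $\operatorname{Ric}$ at $P$ is $\mathcal L_{K_P}$, which is invertible at $P=\Pi(Q)$. The analytic implicit function theorem and uniqueness show that $\Pi$ is analytic. Since $\Pi(F(Q))=P(Q)$, we may take $\Psi(Q)=-\mathcal L_{K_T}(\Pi(Q))-K_T^\top RK_T$. ∎

All mean-square stable closed-loop data come from some expert. To see this, take $K_T=-\delta R^{-1}\mathcal A(I)$ and $Q_T=\delta I-K_T^\top RK_T$ with $\delta>0$ small, and set $A=A_T-BK_T$ and $C=C_T-DK_T$. Then $Q_T>0$ and $\Gamma(Q_T)=0$.

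**Lemma 3.2.** Assumption 2.3 holds if and only if $\Sigma_0:=\mathcal A^*(Y_0)>0$ for some $Y_0\in\mathbb R^{m\times n}$. This is an open condition on the closed-loop data. It holds if $D=0$ and $(A,B)$ is controllable.

*Proof.* By Lemma 3.1, $\mathcal E=(\hat Q+\ker\mathcal A)\cap\mathbb S^n_{++}$. If this set is bounded, then $\ker\mathcal A$ misses the compact convex set $\{E\ge0:\operatorname{tr}E=1\}$. Strict separation gives a positive definite matrix in $(\ker\mathcal A)^\perp=\operatorname{range}\mathcal A^*$. Conversely, $\langle\Sigma_0,\cdot\rangle$ is constant on $\mathcal E$, so $\Sigma_0>0$ makes $\mathcal E$ bounded. Openness follows from continuity.

For $D=0$, take $Y_0=B^\top$. Then $\Sigma_0\ge0$ solves
$$A_T\Sigma_0+\Sigma_0A_T^\top+C\Sigma_0C^\top+BB^\top=0.$$
If $\Sigma_0v=0$, this equation first gives $B^\top v=0$ and $\Sigma_0C^\top v=0$, and then $\Sigma_0A_T^\top v=0$. Controllability of $(A_T,B)$ forces $\ker\Sigma_0=\{0\}$. ∎

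Call a subspace $\mathcal S\subset\mathcal R$ *invariant* if $Q>0$ and $\Gamma(Q)\in\mathcal S$ imply $\Gamma(F(Q))\in\mathcal S$. Both $\{0\}$ and $\mathcal R$ are invariant. The next lemma allows us to treat initial weights far from $\mathcal E$.

**Lemma 3.3 (Invariant cones).** Let $\mathcal O\subset\mathcal R$ be a nonempty convex cone that is open in its span. Suppose that this span is invariant, and that every relative boundary point of $\mathcal O$ lies in an invariant subspace disjoint from $\mathcal O$. Then $Q>0$ and $\Gamma(Q)\in\mathcal O$ imply $\Gamma(F(Q))\in\mathcal O$.

*Proof.* We first show that an invariant subspace $\mathcal S$ cannot be entered from outside. The set $\mathcal M=\{Q>0:\Gamma(Q)\in\mathcal S\}$ is a convex, relatively open subset of an affine space through $\hat Q$, and $F(\mathcal M)\subset\mathcal M$. By (5), $F(\hat Q)=\hat Q$ and $F'(\hat Q)$ is the identity. So $F(\mathcal M)$ contains a neighborhood of $\hat Q$ in $\mathcal M$.

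On this neighborhood the analytic map $\Gamma\circ\Psi$ takes values in $\mathcal S$. By the identity theorem, it does so on all of $\mathcal M$. Therefore $\Gamma(F(Q))\in\mathcal S$ implies $\Gamma(Q)=\Gamma(\Psi(F(Q)))\in\mathcal S$.

Now consider the convex set $\mathcal U=\{Q>0:\Gamma(Q)\in\mathcal O\}$. Its image $\Gamma(F(\mathcal U))$ is connected and lies in the span of $\mathcal O$. By the first part, it misses the relative boundary of $\mathcal O$.

Choose $E$ with $\mathcal A(E)\in\mathcal O$. For small $\delta>0$, we have $\hat Q-\delta E\in\mathcal U$ and
$$\Gamma(F(\hat Q-\delta E))=\delta\mathcal A(E)+O(\delta^2)\in\mathcal O.$$
The image thus meets $\mathcal O$, so it is contained in $\mathcal O$. ∎

### 3.2. Convergence analysis of Algorithm 1

Under Assumption 2.3, fix $Y_0$ and $\Sigma_0$ as in Lemma 3.2. Define

$$\mu(Q)=\langle Y_0,\Gamma(Q)\rangle=\langle\Sigma_0,\hat Q-Q\rangle,\qquad\mu_i=\mu(Q^i),$$

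$$\mathcal C=\mathcal A(\mathbb S^n_+),\qquad\mathcal C_1=\{\mathcal A(E):E\ge0,\ \langle\Sigma_0,E\rangle=1\}.$$

The number $\mu(Q)$ can be computed without knowing $\hat Q$. The set $\mathcal C_1$ is compact and convex, and $\langle Y_0,\cdot\rangle=1$ on it. Hence the cone $\mathcal C$ that it generates is closed and pointed. Since $\Gamma(Q+E)=\Gamma(Q)-\mathcal A(E)$, a weight $Q>0$ lies below some equivalent weight exactly when $\Gamma(Q)\in\mathcal C$.

For $S>0$ and $Z\in\mathbb R^{m\times n}\setminus\{0\}$, put

$$\|Z\|_S^2=\langle\Sigma_0,Z^\top S^{-1}Z\rangle,\qquad\phi_S(Z)=\frac{\mathcal A(Z^\top S^{-1}Z)}{\|Z\|_S^2}\in\mathcal C_1.$$

Some of our necessary conditions also hold when step 3 is replaced by

$$Q^{i+1}=Q^i+\alpha_i\Gamma_i^\top S_i^{-1}\Gamma_i\tag{6}$$

with arbitrary step sizes $\alpha_i\ge0$. Algorithm 1 is the case $\alpha_i=1$.

**Lemma 3.4.** Let Assumptions 2.1–2.3 hold, and let $Q^i$ follow (6) from $Q^0>0$.

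(a) If $Q^i$ is unbounded, then $\|\Gamma_i\|\asymp\|Q^i\|$ for large $i$, and $\liminf_i\|K^i-K_T\|>0$.

(b) If $K^i\to K_T$, then $Q^i$ increases to some $Q^*\in\mathcal E$, every $\Gamma_i$ lies in $\mathcal C$, and $\mu_i\downarrow0$. Whenever $\mu_i>0$, the point $Z_i=\Gamma_i/\mu_i\in\mathcal C_1$ satisfies
$$\Gamma_i-\Gamma_{i+1}=(\mu_i-\mu_{i+1})\phi_{S_i}(Z_i),\qquad Z_i=\sum_{j\ge i,\ \mu_j>0}\frac{\mu_j-\mu_{j+1}}{\mu_i}\,\phi_{S_j}(Z_j).\tag{7}$$

*Proof.* (a) The sequence is increasing, so $\|Q^i\|\to\infty$. Then $-\mu_i\asymp\|Q^i\|$ for large $i$. Since $|\mu_i|\le\|Y_0\|\|\Gamma_i\|$ and $\Gamma$ is affine, $\|\Gamma_i\|\asymp\|Q^i\|$. Finally, $\|S_i\|=O(\|Q^i\|)$ and $\|K^{i+1}-K_T\|\ge\|\Gamma_i\|/\|S_i\|$.

(b) By (a), $Q^i$ increases to a limit $Q^*$, and $\Gamma(Q^*)=0$ by (4). Thus $\Gamma_i=\mathcal A(Q^*-Q^i)\in\mathcal C$ and $\mu_i=\langle\Sigma_0,Q^*-Q^i\rangle\downarrow0$.

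Applying $\mathcal A$ to (6) gives $\Gamma_i-\Gamma_{i+1}=\alpha_i\|\Gamma_i\|_{S_i}^2\phi_{S_i}(Z_i)$. Pairing with $Y_0$ identifies the scalar factor as $\mu_i-\mu_{i+1}$. Summation gives the second identity in (7). ∎

**Theorem 3.5 (Convergence and exact rate).** Under Assumptions 2.1–2.3, the following are equivalent for Algorithm 1:

(i) $K^i\to K_T$;

(ii) every $Q^i$ lies below some equivalent weight;

(iii) $\mu_i\ge0$ for all $i$;

(iv) the sequence $Q^i$ is bounded.

If they hold and $Q^0\notin\mathcal E$, then $Q^i\to Q^*\in\mathcal E$ and

$$\|K^i-K_T\|\asymp\|Q^*-Q^i\|\asymp\|P(Q^*)-P^i\|\asymp\frac1i .\tag{8}$$

The constants may depend on $Q^0$. If the conditions fail, then $\liminf_i\|K^i-K_T\|>0$ and $\operatorname{tr}Q^i$ eventually grows at least geometrically.

*Proof.* **Equivalence.** Lemma 3.4 gives (i)⇒(ii). Next, (ii)⇒(iii) because $\langle Y_0,\cdot\rangle\ge0$ on $\mathcal C$, and (iii)⇒(iv) because $\Sigma_0>0$. Under (iv), the increments $\Gamma_i^\top S_i^{-1}\Gamma_i$ tend to zero and $S_i$ is bounded. Hence $\Gamma_i\to0$, and (i) follows from $S_i\ge R$.

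**Rate.** The map $F$ is injective and fixes each point of $\mathcal E$. So $Q^i\notin\mathcal E$ for all $i$, and
$$0<\mu_i=\langle\Sigma_0,Q^*-Q^i\rangle\asymp\|Q^*-Q^i\|.$$
Moreover, $\mu_i\le\|Y_0\|\|\Gamma_i\|$ and $\|\Gamma_i\|\le\|\mathcal A\|\|Q^*-Q^i\|$, so $\|\Gamma_i\|\asymp\mu_i$. It follows that
$$\mu_i-\mu_{i+1}=\|\Gamma_i\|_{S_i}^2\asymp\mu_i^2.$$
Since $\mu_i\to0$, we get $\mu_{i+1}/\mu_i\to1$, and then $1/\mu_{i+1}-1/\mu_i\asymp1$. Thus $\mu_i\asymp1/i$. Now (8) follows from (4) and $P(Q^*)-P^i=\mathcal T(Q^*-Q^i)$.

**Divergence.** If (iv) fails, Lemma 3.4(a) applies. It also gives
$$\operatorname{tr}(Q^{i+1}-Q^i)\ge\|\Gamma_i\|^2/\|S_i\|\ge c\operatorname{tr}Q^i$$
for some $c>0$ and all large $i$. ∎

By (iii), $\mathcal B$ is closed in $\mathbb S^n_{++}$. By (ii), the order condition is needed at every step, whereas [6] imposes it only at $i=0$. The proofs of [6, Theorem 3.2] and [8, Theorem 2] pass from $P^i\le P(\hat Q)$ to $Q^{i+1}\le\hat Q$. This inference treats $-\mathcal L_K$ as order preserving, but Lemma 2.1 gives that property only for its inverse. We now determine when the conclusion is nevertheless true.

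**Theorem 3.6 (Validity of the order condition).** Let Assumptions 2.1–2.3 hold. Algorithm 1 converges from every $Q^0>0$ lying below an equivalent weight if and only if

$$\mathcal A(E)\Sigma=0\quad\text{for all }E\ge0\text{ and }\Sigma\in\mathbb S^n_+\cap\operatorname{range}\mathcal A^*\text{ with }E\Sigma=0.\tag{9}$$

If (9) fails, then for every $\hat Q\in\mathcal E$ the algorithm diverges on a nonempty open subset of $\{0<Q^0<\hat Q\}$.

*Proof.* We use two standard facts. First, $\mathcal A^*(Y)\ge0$ if and only if $\langle Y,\cdot\rangle\ge0$ on $\mathcal C$. Second, for $E,\Sigma\ge0$, the equations $E\Sigma=0$ and $\langle E,\Sigma\rangle=0$ are equivalent.

**Necessity.** Suppose that $E$ and $\Sigma=\mathcal A^*(Y)$ violate (9). Take $Q^0=\hat Q-\delta E>0$ with $\delta>0$. Then $\langle Y,\Gamma_0\rangle=0$ and $\Gamma_0\Sigma\ne0$, so
$$\langle Y,\Gamma_1\rangle=-\operatorname{tr}(S_0^{-1}\Gamma_0\Sigma\Gamma_0^\top)<0.$$
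Hence $\Gamma_1\notin\mathcal C$, and the run diverges by Theorem 3.5. The inequality $\langle Y,\Gamma_1\rangle<0$ persists in a neighborhood of $Q^0$, and this neighborhood meets $\{0<Q<\hat Q\}$.

**Sufficiency.** Assume (9), and let $\mathcal O$ be the interior of $\mathcal C$ in $\mathcal R$. At a boundary point of $\mathcal C$, choose a supporting functional $Y\in\mathcal R\setminus\{0\}$ and set $\Sigma=\mathcal A^*(Y)\ge0$. The subspace
$$\mathcal S=\operatorname{span}\{\mathcal A(E):E\ge0,\ E\Sigma=0\}$$
contains that boundary point. It lies in $Y^\perp$, so it is disjoint from $\mathcal O$.

By (9), every $Z\in\mathcal S$ satisfies $Z\Sigma=0$. Therefore $\mathcal A(Z^\top S^{-1}Z)\in\mathcal S$ for every $S>0$, and $\mathcal S$ is invariant by (5). So Lemma 3.3 applies to $\mathcal O$.

Now let $Q>0$ and $\Gamma(Q)\in\mathcal C$. Since $\mathcal A(I)\in\mathcal O$, we have $\Gamma(Q-\delta I)\in\mathcal O$. Hence $\Gamma(F(Q-\delta I))\in\mathcal O$ for small $\delta>0$. Letting $\delta\downarrow0$ gives $\Gamma(F(Q))\in\mathcal C$. By induction, Theorem 3.5(ii) holds. ∎

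Call $(A_T,C_T)$ *irreducible* if the two matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Almost every pair is irreducible. Indeed, a matrix with distinct eigenvalues has finitely many invariant subspaces, and almost every second matrix preserves none of the nontrivial ones.

For a mean-square stable irreducible pair,

$$\mathcal T(E)>0\quad\text{for all }E\in\mathbb S^n_+\setminus\{0\}.\tag{10}$$

To verify this, let $\Delta=\mathcal T(E)\ne0$ and $\Delta v=0$. The Lyapunov equation first gives $Ev=0$ and $\Delta C_Tv=0$, and then $\Delta A_Tv=0$. So $\ker\Delta$ is a common invariant subspace and must be $\{0\}$.

**Theorem 3.7 (Generic failure).** Let $n\ge2$ and $m\ge1$. Fix $D$ and a mean-square stable irreducible pair $(A_T,C_T)$ with $C_T\notin\mathbb RI$. Then the matrices $B$ for which both Assumption 2.3 and (9) hold form a Lebesgue null set.

Consequently, the assertion of [6, Theorem 3.2] is false for almost all closed-loop data in the nonempty open set where Assumption 2.3 holds.

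*Proof.* Let $b_j$ and $d_j$ be the columns of $B$ and $D$. For $e\ne0$, put $\Delta_e=\mathcal T(ee^\top)$, which is positive definite by (10). The $j$th row of $\mathcal A(ee^\top)$ equals $e^\top$ exactly when
$$b_j=\beta_j(e):=\Delta_e^{-1}(e-C_T^\top\Delta_ed_j).$$
The rational map $\beta_j:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ does not depend on $B$. By Sard's theorem, almost every $b_j$ is a regular value. Its fiber is then discrete and semialgebraic, hence finite. Take $B$ with all $m$ fibers finite, and suppose that Assumption 2.3 and (9) hold.

**The cone $\mathcal C$ is polyhedral.** Let $V$ be an exposed point of $\mathcal C_1$. After subtracting a multiple of $Y_0$ from an exposing functional, we obtain $Y$ such that $\langle Y,\cdot\rangle\ge0$ on $\mathcal C_1$, with equality only at $V$. Put $\Sigma=\mathcal A^*(Y)\ge0$. By (9), $V\Sigma=0$.

Let $e^\top$ be a nonzero row of $V$, say the $j$th. Then $\Sigma e=0$, so $\mathcal A(ee^\top)=\kappa V$ with $\kappa=e^\top\Sigma_0e>0$. Thus $e/\kappa\in\beta_j^{-1}(b_j)$, and this vector determines $V$. So $\mathcal C_1$ has finitely many exposed points. A compact convex set is the closed convex hull of its exposed points [18, Section 18], so $\mathcal C_1$ is a polytope.

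**A facet constrains $b_1$.** Let $Y\in\mathcal R\setminus\{0\}$ be the inner normal of a facet of $\mathcal C$, and put $\Sigma=\mathcal A^*(Y)\ge0$. The facet spans $\mathcal R\cap Y^\perp$. By (9), it follows that $\mathcal A(E)\Sigma=0$ for every $E\in\mathbb S^n$ with $\langle\Sigma,E\rangle=0$.

Hence, for $y\in\operatorname{range}\Sigma$, the first entry of $\mathcal A(E)y$ equals $\lambda(y)\langle\Sigma,E\rangle$ for all $E$, where $\lambda(y)$ is linear in $y$. If $\operatorname{rank}\Sigma\ge2$, choose $y\ne0$ with $\lambda(y)=0$. Otherwise choose $y$ with $\Sigma=yy^\top$. In either case the first entry of $\mathcal A(E)y$ is $\lambda y^\top Ey$, with $\lambda=\lambda(y)$.

Substituting $E=-\mathcal L_{K_T}(\xi\xi^\top)$ yields
$$(\xi^\top y)\;\xi^\top(b_1+2\lambda A_Ty)=-(\xi^\top C_Ty)\;\xi^\top(d_1+\lambda C_Ty)\qquad(\xi\in\mathbb R^n).$$
The linear polynomial $\xi^\top y$ must divide one of the two factors on the right. Writing $z=\lambda y$, we obtain one of three cases:

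- $b_1=-(2A_T+c^2I)z-cd_1$, where $c$ is a real eigenvalue of $C_T$ and $C_Tz=cz$;
- $b_1=-(2A_T+cC_T)z$, where $c\in\mathbb R$ and $(cI-C_T)z=d_1$;
- $b_1=-C_Td_1$.

The first case comes from the first factor. The other two come from the second factor, with $\lambda\ne0$ and $\lambda=0$ respectively. Since $C_T\notin\mathbb RI$, these cases confine $b_1$ to a rational curve and finitely many proper affine subspaces, none depending on $B$. This is a null set because $n\ge2$.

Finally, the closed-loop data satisfying Assumption 2.3 and (9) form a semialgebraic, hence measurable, set. The last assertion follows from Fubini's theorem and Theorem 3.6. ∎

**Remark 3.8.** Exceptional systems exist in every dimension. Let $m=1$, $D=0$ and $B=(1,\dots,1)^\top$. Let $C$ be diagonal with distinct entries, and take $A_T=-\frac12C^2-BB^\top$. This closed loop is mean-square stable, because
$$\langle\mathcal L_{K_T}(\Delta),\Delta\rangle=-\tfrac12\|C\Delta-\Delta C\|^2-2\|\Delta B\|^2<0\qquad(\Delta\ne0).$$
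The diagonal of the Lyapunov equation gives $\mathcal A(E)=\frac12(E_{11},\dots,E_{nn})$. So $\operatorname{range}\mathcal A^*$ consists of the diagonal matrices, and both Assumption 2.3 and (9) hold.

### 3.3. Region of convergence of Algorithm 1

Theorem 3.7 shows that some initial weights fail. We next show that almost all of them fail when the cone $\mathcal C$ is narrow. Measure its width by

$$\theta(S)=\frac{\max_{U,Z\in\mathcal C_1}\|U-Z\|_S}{\min_{Z\in\mathcal C_1}\|Z\|_S},\qquad\theta=\max\{\theta(S(Q)):Q\ge0,\ \mu(Q)\ge0\}.$$

The last maximum is over a compact set. If $m=1$ or $D=0$, then $S(Q)$ is a positive multiple of $R$. In that case $\theta=\theta(R)$, and $\phi_{S(Q)}=\phi_R$ does not depend on $Q$.

**Theorem 3.9 (Divergence from almost every weight).** Let Assumptions 2.1–2.3 hold.

(a) Suppose that $m=1$ or $D=0$, and that $\theta<1$. Then $\phi_R$ has a unique fixed point $V\in\mathcal C_1$, and
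$$\mathcal B=\{Q>0:\Gamma(Q)\in[0,\infty)V\}.$$
This set lies in an affine subspace of codimension $r-1$. From $Q^0\notin\mathcal B$, no choice of step sizes in (6) gives $K^i\to K_T$.

(b) For arbitrary $m$ and $D$, if $r\ge3$ and $\theta<1/4$, then $\mathcal B$ has Lebesgue measure zero.

*Proof.* Let $w_S$ be the diameter of $\mathcal C_1$ in the norm $\|\cdot\|_S$. If $U$ and $Z$ are orthogonal in the associated inner product, then

$$\|\mathcal A(U^\top S^{-1}Z+Z^\top S^{-1}U)\|_S\le w_S\|U\|_S\|Z\|_S.\tag{11}$$

Indeed, let $E$ be the argument of $\mathcal A$ in (11). The matrix $\Sigma_0^{1/2}E\Sigma_0^{1/2}$ has trace zero and nuclear norm at most $2\|U\|_S\|Z\|_S$. Splitting it into positive and negative parts gives $E=c(E_1-E_2)$, where $E_k\ge0$, $\langle\Sigma_0,E_k\rangle=1$ and $0\le c\le\|U\|_S\|Z\|_S$. This proves (11).

**Proof of (a).** Let $U,Z\in\mathcal C_1$ make an angle $\psi$ for the norm $\|\cdot\|_R$. Apply (11) to the sum and the difference of their unit vectors. This gives
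$$\|\phi_R(U)-\phi_R(Z)\|_R\le w_R\sin\psi\le w_R\frac{\|U-Z\|_R}{\|U\|_R}\le\theta\|U-Z\|_R.$$
So $\phi_R$ is a contraction of $\mathcal C_1$ and has a unique fixed point $V$.

Suppose that (6) gives $K^i\to K_T$ and that $\Gamma_0\ne0$. By (7), each $Z_i$ is an average of the points $\phi_R(Z_j)$ with $j\ge i$. Hence
$$\sup_i\|Z_i-V\|_R\le\theta\sup_i\|Z_i-V\|_R,$$
and $Z_0=V$.

Conversely, the line $\mathbb RV$ is invariant. Apply Lemma 3.3 to the open ray $(0,\infty)V$. It shows that $\mu_i>0$ for all $i$ whenever $\Gamma_0$ lies on this ray. Theorem 3.5 then gives convergence.

**Proof of (b).** We construct a finite measure that $F$ does not contract near $\mathcal E$. Let
$$\Omega_\eta=\{Q>0:\Gamma(Q)\in\mathcal C,\ 0<\mu(Q)\le\eta\}.$$
For $Q\in\Omega_\eta$, write $\mu=\mu(Q)$, $\Gamma(Q)=\mu Z$, $S=S(Q)$ and $p=\|Z\|_S^2$. By compactness, $p$ is bounded above and is at least some $p_0>0$, independently of $\eta$. From (5), uniformly in $Q$,
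$$\mu(F(Q))=\mu(1-\mu p),\qquad F'(Q)=\mathrm{Id}-\mu\,\mathcal J\mathcal A+O(\mu^2),$$
where $\mathcal J(U)=U^\top S^{-1}Z+Z^\top S^{-1}U$.

The trace of $\mathcal J\mathcal A$ equals the trace of $\mathcal A\mathcal J$ on $\mathcal R$. Compute it in a basis that is orthonormal for $\|\cdot\|_S$ and begins with $Z/\|Z\|_S$. The first diagonal entry is $2\langle Z,\phi_S(Z)\rangle_S\le2(1+\theta)p$. By (11), each of the other $r-1$ entries is at most $\theta p$. Therefore
$$\operatorname{tr}(\mathcal J\mathcal A)\le\big(2+(r+1)\theta\big)p.$$

Since $r\ge3$ and $\theta<1/4$, we can choose $\gamma$ with $2+(r+1)\theta<\gamma<r$. For sufficiently small $\eta$, we have $\mu p<1$ and
$$(1-\mu p)^{-\gamma}\det F'(Q)=1+\mu\big(\gamma p-\operatorname{tr}(\mathcal J\mathcal A)\big)+O(\mu^2)\ge1\quad\text{on }\Omega_\eta.$$
Let $d\nu=\mu(Q)^{-\gamma}dQ$ on $\{\mu>0\}$. Since $F$ is injective, a change of variables gives $\nu(F(\mathcal M))\ge\nu(\mathcal M)$ for every measurable $\mathcal M\subset\Omega_\eta$.

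The set $\Omega_\eta$ is bounded, and $\mu\asymp\|\Gamma\|$ on it. As $\Gamma$ is affine of rank $r>\gamma$, the measure $\nu(\Omega_\eta)$ is finite. The sets $\Omega_\eta$ decrease to the empty set as $\eta\downarrow0$, so their measures tend to zero.

Take $\mathcal M=\mathcal B\cap\Omega_\eta$. Then $F(\mathcal M)\subset\mathcal M$, and each step increases $1/\mu$ by at least $p_0$. Hence
$$\nu(\mathcal M)\le\nu(F^i(\mathcal M))\le\nu\big(\Omega_{1/(p_0i)}\big)\to0.$$
So $\mathcal M$ is a null set. Every run starting in $\mathcal B\setminus\mathcal E$ eventually enters $\mathcal M$. Preimages of null sets under $F$ are null by Lemma 3.1(b), and $\mathcal E$ is null. Thus $\mathcal B$ is null. ∎

Irreducible noise produces a narrow cone near the stability boundary. Call $(A_0,C_0)$ *critical* if $(A_0-\frac\varepsilon2I,C_0)$ is mean-square stable exactly when $\varepsilon>0$. Every pair becomes critical after a suitable multiple of $I$ is added to $A_0$.

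**Corollary 3.10 (Small stability margin).** Let $n\ge2$, let $(A_0,C_0)$ be irreducible and critical, and fix $D$ and $R>0$. For almost every $B$ there is an $\varepsilon_0>0$ with the following property. If
$$(A_T,C_T)=\big(A_0-\tfrac\varepsilon2I,\ C_0\big),\qquad0<\varepsilon<\varepsilon_0,$$
and Assumption 2.2 holds, then Assumption 2.3 holds and Algorithm 1 diverges from almost every $Q^0>0$.

*Proof.* Let $\mathcal L_\star$ be the Lyapunov operator of $(A_0,C_0)$, so that $\mathcal T=(\varepsilon-\mathcal L_\star)^{-1}$. We use the Perron–Frobenius theorem for cones [19]: if a linear map satisfies (10), then its spectral radius is an algebraically simple eigenvalue, and the map and its adjoint have positive definite eigenmatrices for it.

Consequently $\mathcal L_\star$ has a simple real eigenvalue $\lambda_\star$ with right and left eigenmatrices $\Delta_\star,\Sigma_\star>0$. Normalize them by $\langle\Sigma_\star,\Delta_\star\rangle=1$. Lemma 2.1(a), applied to $\Delta_\star$, shows that stability holds exactly when $\varepsilon>\lambda_\star$. So $\lambda_\star=0$, and as $\varepsilon\downarrow0$,
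$$\varepsilon\mathcal T\to\langle\Sigma_\star,\cdot\rangle\Delta_\star,\qquad\varepsilon\mathcal A\to\langle\Sigma_\star,\cdot\rangle V_\star,\qquad V_\star=B^\top\Delta_\star+D^\top\Delta_\star C_0.$$

For almost every $B$ we have $V_\star\ne0$. Take $Y_0=\varepsilon V_\star/\|V_\star\|^2$. Then $\Sigma_0\to\Sigma_\star$, so Assumption 2.3 holds for small $\varepsilon$. Also $\varepsilon\mathcal C_1$ shrinks to $\{V_\star\}$. Hence $\theta(S)\to0$ uniformly for $S$ near $R$.

To control $S(Q)$, put $M=\hat Q+K_T^\top RK_T$. By (4), $RK_T=-\mathcal A(M)$. Pairing with $Y_0$ gives $\|M\|=O(\varepsilon\|K_T\|)$. Since $\|K_T\|^2=O(\|M\|)$, we obtain $\|M\|=O(\varepsilon^2)$. If $Q\ge0$ and $\mu(Q)\ge0$, then $\|Q\|=O(\|\hat Q\|)=O(\varepsilon^2)$. Thus $S(Q)=R+O(\varepsilon)$, and $\theta\to0$.

Finally, $r$ is the rank of $\Delta\mapsto B^\top\Delta+D^\top\Delta C_0$. Taking $B$ to be a large multiple of a full-rank matrix gives $r\ge n\ge2$ when $m=1$, and $r\ge2n-1\ge3$ when $m\ge2$. The minors of this map are polynomials in $B$, so the same bounds hold for almost every $B$. Apply Theorem 3.9(a) when $m=1$ and Theorem 3.9(b) when $m\ge2$. ∎

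The corollary allows $A_0$ to have only real eigenvalues and $C_0$ to be arbitrarily small. In the dimensions of the experiment in [6], we can find $\mathcal B$ with no restriction on $\theta$.

**Theorem 3.11 (Two states and one input).** Let $n=2$ and $m=1$, and let Assumptions 2.1–2.3 hold. The equation

$$V=\mathcal A(V^\top V)\tag{12}$$

has one, two or three nonzero solutions $V\in\mathbb R^{1\times2}$. Let $\mathcal W$ be the closed convex cone that they generate.

(a) Algorithm 1 converges if and only if $K^1-K_T\in\mathcal W$. If $K^1-K_T\notin\mathcal W$, then no choice of step sizes in (6) gives $K^i\to K_T$.

(b) If $K^1-K_T\in\mathcal W\setminus\{0\}$, then $i(K^i-K_T)$ converges to a nonzero solution of (12). If there are three solutions and $K^1-K_T$ is interior to $\mathcal W$, the limit is the middle one.

*Proof.* Since $S_i$ is a positive scalar, $\Gamma_i$ and $K^{i+1}-K_T$ have the same direction. Parametrize the line $\{\langle Y_0,\cdot\rangle=1\}$ affinely as $Z(t)$, and put $p(t)=Z(t)\Sigma_0Z(t)^\top$. This is a positive polynomial of degree two. We can write $\phi_R(Z(t))=Z(f(t))$, where $pf$ is a polynomial of degree at most two. So
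$$\chi(t)=p(t)\big(t-f(t)\big)$$
is a cubic with positive leading coefficient.

Pairing (12) with $Y_0$ shows that its nonzero solutions are exactly the points $Z(t)/p(t)$ with $\chi(t)=0$. Let $t_-\le t_+$ be the extreme real roots.

**Necessity.** Suppose that (6) gives $K^i\to K_T$ and $\Gamma_0\ne0$. Write $Z_i=Z(t_i)$. By (7), $\mu_{i+1}=0<\mu_i$ is possible only when $\chi(t_i)=0$. If $\mu_{i+1}>0$, then

$$\mu_{i+1}(t_{i+1}-t_i)=(\mu_i-\mu_{i+1})\,\chi(t_i)/p(t_i).\tag{13}$$

If $t_0>t_+$, it follows that all $t_i$ are defined and nondecreasing. They are bounded because $Z_i\in\mathcal C_1$. By the second identity in (7), their limit is a fixed point of $f$. This is a root larger than $t_+$, a contradiction. The case $t_0<t_-$ is symmetric.

**Sufficiency.** Each solution of (12) spans an invariant line. The corresponding open rays, and the open sectors between consecutive rays, partition $\mathcal W\setminus\{0\}$. Lemma 3.3 applies to each piece. So the residuals of Algorithm 1 stay in their initial piece, and $\mu_i>0$ for all $i$. Theorem 3.5 gives convergence.

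**Leading term.** The sign of $\chi$ is constant on each piece. By (13), $t_i$ is monotone, and by (7) its limit $t_\infty$ is a root. If there are three roots and $t_-<t_0<t_+$, the signs of $\chi$ direct $t_i$ toward the middle one.

Finally, $\mu_{i+1}=\mu_i-\mu_i^2p(t_i)/S_i$ gives $i\mu_i\to S(Q^*)/p(t_\infty)$. Therefore
$$i(K^{i+1}-K_T)=i\mu_iZ(t_i)/S_i\to Z(t_\infty)/p(t_\infty).\qquad∎$$

### 3.4. A globally convergent weight construction

Algorithm 1 fails as soon as no equivalent weight lies above $Q^i$. This obstruction disappears if the control weight may also increase, because every pair lies below a large multiple of an equivalent pair.

Given $Q^0>0$ and $R>0$, rescale the state and the control so that $Q^0=I_n$ and $R=I_m$. Let $\mathcal H$ be one of the following spaces of matrices $H=\operatorname{diag}(Q,R')$:

- $Q\in\mathbb S^n$ and $R'\in\mathbb S^m$, if the control weight is to be learned;
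- $Q\in\mathbb S^n$ and $R'\in\mathbb RI_m$, if it is prescribed up to scale.

Define the linear map $\mathcal G:\mathcal H\to\mathbb R^{m\times n}$ by
$$\mathcal G(H)=\mathcal A(Q+K_T^\top R'K_T)+R'K_T,$$
and let $\mathcal G^\dagger$ be its Moore–Penrose inverse. By (4) and the proof of Lemma 3.1(a), a matrix $H>0$ is an equivalent pair exactly when $\mathcal G(H)=0$. This is the kernel description of [9].

**Algorithm 2.** Set $H^0=I_{n+m}$. Given $H^i=\operatorname{diag}(Q^i,R^i)$:

1. Compute $P^i$ and $K^{i+1}$ as in Algorithm 1, using the control weight $R^i$.
2. Set $\Gamma_i=(R^i+D^\top P^iD)(K^{i+1}-K_T)$.
3. Set $H^{i+1}=H^i+[\mathcal G^\dagger\Gamma_i]_+$.

**Theorem 3.12 (Global linear convergence).** Let Assumption 2.1 hold, and suppose that $\mathcal H$ contains an equivalent pair $\hat H$. This is automatic for the first choice of $\mathcal H$ and is Assumption 2.2 for the second. Put
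$$\rho=\lambda_{\min}(\hat H)/\|\hat H\|,\qquad\omega_i=\sqrt{n+m}\,(1-\rho^2)^i.$$
Then every $K^{i+1}$ is a stabilizer, $H^i$ increases to an equivalent pair $H^*$, and
$$\|K^{i+1}-K_T\|\le\|\mathcal G\|\,\omega_i,\qquad\|H^*-H^i\|\le\rho^{-2}\omega_i.$$

*Proof.* Both spaces $\mathcal H$ are closed under $[\cdot]_+$. Hence $H^i\in\mathcal H$ and $H^i\ge I$. The gains are stabilizers by the argument of Lemma 3.1(a).

Let $\mathcal P=\mathcal G^\dagger\mathcal G$, the orthogonal projection of $\mathcal H$ onto $(\ker\mathcal G)^\perp$. For $M\ge0$ in $\mathcal H$,
$$\|M-\mathcal PM\|\ge\langle M,\hat H\rangle/\|\hat H\|\ge\rho\|M\|.$$
Thus $\|\mathcal PM\|\le\sqrt{1-\rho^2}\,\|M\|$. If $N=\mathcal PN$, then $\|[N]_+\|^2=\langle N,\mathcal P[N]_+\rangle$, so also $\|[N]_+\|\le\sqrt{1-\rho^2}\,\|N\|$.

Set $N^i=\mathcal PH^i=-\mathcal G^\dagger\Gamma_i$. Step 3 gives
$$N^{i+1}=\mathcal P\big(N^i+[-N^i]_+\big)=\mathcal P[N^i]_+.$$
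Therefore $\|N^{i+1}\|\le(1-\rho^2)\|N^i\|$, and $\|N^i\|\le\omega_i$.

Summing $\|H^{j+1}-H^j\|\le\omega_j$ over $j\ge i$ gives the limit $H^*$ and its bound. Moreover $\mathcal G(H^*)=\lim_i\mathcal G(N^i)=0$. The bound on the gains follows from $\Gamma_i=-\mathcal G(N^i)$ and $R^i+D^\top P^iD\ge I$. ∎

For the second choice of $\mathcal H$, write $H^*=\operatorname{diag}(Q^*,\tau I)$. Then $Q^*/\tau$ is an equivalent weight for the prescribed $R$. No upper bound on $Q^0$ is needed, and Assumption 2.3 is not used.

## 4. Model-free off-policy implementation

Both algorithms can be run from one batch of learner data, by the Itô-formula argument of [6, Section 4]. Apply any locally square-integrable adapted control to (1), and put $\zeta=(X^\top,u^\top)^\top$. For times $s_0<\dots<s_l$, define

$$M_j=\mathbb E\int_{s_{j-1}}^{s_j}\zeta\zeta^\top ds,\qquad\Xi_j=\mathbb E\big[X(s_j)X(s_j)^\top-X(s_{j-1})X(s_{j-1})^\top\big].$$

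As in [6], these expectations are assumed to be available exactly.

**Proposition 4.1.** Suppose that $M_1,\dots,M_l$ span $\mathbb S^{n+m}$. For any symmetric $Q$ and $R'$, the linear equations

$$\langle\Theta,M_j\rangle=\langle P,\Xi_j\rangle\quad(1\le j\le l),\qquad\begin{bmatrix}I\\K_T\end{bmatrix}^{\top}\Theta\begin{bmatrix}I\\K_T\end{bmatrix}=-Q-K_T^\top R'K_T\tag{14}$$

have exactly one solution $(P,\Theta)\in\mathbb S^n\times\mathbb S^{n+m}$. It satisfies
$$P=\mathcal T(Q+K_T^\top R'K_T),\qquad\Theta_{21}=B^\top P+D^\top PC,\qquad\Theta_{22}=D^\top PD.$$

*Proof.* For each $P$, Itô's formula shows that the first $l$ equations hold with
$$\Theta=\begin{bmatrix}PA+A^\top P+C^\top PC&PB+C^\top PD\\B^\top P+D^\top PC&D^\top PD\end{bmatrix}.$$
By the spanning condition, no other $\Theta$ satisfies them. The last equation then reads $\mathcal L_{K_T}(P)=-Q-K_T^\top R'K_T$, which has a unique solution. ∎

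Thus (14) supplies $P^i$, $S_i$ and $K^{i+1}$. Solving it on a basis of $\mathcal H$ also supplies $\mathcal G$, since $\mathcal G(H)=\Theta_{21}+(R'+\Theta_{22})K_T$. The model-free iterates coincide with the model-based ones, so the results of Section 3 apply to them under the same assumptions.

## 5. A numerical example

Consider a double integrator with actuator noise:

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=0,\quad D=\tfrac12B,\quad Q_T=\begin{bmatrix}4&0\\0&1\end{bmatrix},\quad R=R_T=\tfrac52.$$

The SARE solution and the expert's gain are
$$P_T=\begin{bmatrix}6&4\\4&6\end{bmatrix},\qquad K_T=-\big(1,\ \tfrac32\big).$$
The diagonal entries of the Lyapunov equation give
$$\mathcal A(E)=\big(\tfrac12E_{11}-\tfrac2{35}\operatorname{tr}E,\ \ \tfrac27\operatorname{tr}E\big).$$
With $Y_0=(0,\frac72)$ we have $\Sigma_0=I$. So Assumption 2.3 holds, and $\mu(Q)=5-\operatorname{tr}Q$.

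In Theorem 3.11, take $Z(t)=(35t-4,\,20)/70$ and put $y=35t-4$. Then $f(t)=y^2/(y^2+400)$, and $\chi(t)=0$ becomes
$$y^3-31y^2+400y+1600=0.$$
This cubic is strictly increasing and changes sign on $(-4,-3)$. So there is a single root $t_*\in(0,\frac1{35})$, and
$$\mathcal B=\{Q>0:\ 4-Q_{11}=t_*(5-\operatorname{tr}Q)\ge0\}.$$

The region of convergence is therefore part of a plane in $\mathbb S^2$. In particular, every $Q^0=qI$ with $0<q\le1$ satisfies the hypothesis $0<Q^0\le Q_T$ of [6, Theorem 3.2], yet Algorithm 1 diverges from it, because $(4-q)/(5-2q)>\frac45$.

Now run Algorithm 2 from $Q^0=I$, writing the control weight as $\tau R$. The kernel of $\mathcal G$ is $\{Q_{11}=4\tau,\ Q_{22}=\tau\}$. At a diagonal point $(Q_{11},Q_{22},\tau)=(4-e,1,1)$ with $e>0$, we find
$$\mathcal G^\dagger\Gamma=\tfrac e9\operatorname{diag}(1,-2,-2).$$
Hence $R^i=R$ for all $i$, and
$$Q^i=\operatorname{diag}\big(4-3(8/9)^i,\ 1\big)\to Q_T.$$
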